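# Automatic Learnability from Arbitrary, One-One and Balanced Texts Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether an automatic family can be learnt automatically from fat text is decidable, because Angluin's tell-tale condition is an exact criterion. We prove that there is no decidable criterion for arbitrary text, one-one text or balanced text, nor for texts in which each word $x$ occurs exactly $f(x)$ times, for any $f$ with $f(x)=o(|x|)$. One reduction covers all these cases. From a Turing machine it computes an automatic family of finite languages. If the machine halts, an automatic learner learns the family from arbitrary text without a mind change. Otherwise no automatic learner learns it, even partially, from any of the above types of text. In particular, the tell-tale condition does not imply automatic learnability from one-one or balanced text, which answers a question of Hölzl, Jain, Schlicht, Seidel and Stephan for these two types. We also prove that verifiability from arbitrary text is undecidable.

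**Keywords:** Inductive inference, automatic family, automatic learner, one-one text, balanced text, undecidability.

## 1. Introduction

In the model of Gold (1967), a learner reads an enumeration of a language and has to converge to an index for it. Angluin (1980) characterised the learnable indexed families by means of tell-tale sets. Her result raises the same question for every restricted type of learner: which property of a family determines whether such a learner exists?

Automatic families are a natural setting for this question. They are based on the automatic structures of Hodgson (1982), Khoussainov and Nerode (1995) and Blumensath and Grädel (2000), and all their first-order properties are decidable. The tell-tale condition is one of these properties. Hence an algorithm can tell whether a given automatic family has a recursive learner.

Jain, Luo and Stephan (2012) introduced automatic learners, which update their memory by an automatic function. Such learners must forget data, and some learnable automatic families have no automatic learner. The difference disappears for fat text, where each datum returns infinitely often. A similar effect of repetitions was noted for space-bounded learners by Flammarion, Pabbaraju, Papazov, Stouras and Svensson (2026).

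Jia (2013) found that the absence of repetitions can help as well. Hölzl, Jain, Schlicht, Seidel and Stephan (2017) then studied prescribed numbers of repetitions systematically. They proved that the tell-tale condition characterises both automatic learnability from thick text and verifiability from balanced text. They asked whether it also suffices for automatic learning from one-one, balanced and exponential text. For arbitrary text the condition was known to be insufficient, but these works offer no replacement.

The main result of this article is that no decidable replacement exists. Automatic learnability is undecidable for every class of texts that contains all $f$-texts for some sublinear $f$. This includes arbitrary, one-one and balanced texts. The result needs no bound on the length of the learner's memory, and it holds for every success criterion between finite learning and partial learning. It also implies that the size of the smallest automatic learner has no recursive bound in terms of the size of the family. A second reduction shows that verifiability from arbitrary text is undecidable.

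The lower bounds of Jain, Luo and Stephan (2012) and Hölzl et al. (2017) count memory contents. They find two sequences leading to the same memory and append a common continuation. When the number of occurrences is prescribed, two such sequences will in general have no common continuation. We therefore also use the fact that an automatic function moves only boundedly much information past each position of the memory. This is the crossing sequence method of Hennie (1965), which Case, Jain, Seah and Stephan (2013) applied to automatic functions. We combine it with an entropy argument for learning, and with the rank method of Mehlhorn and Schmidt (1982) for verification.

The reduction passes through colourings of automatic graphs. Barceló, Figueira and Morvan (2023) proved that colourability with a fixed number $k\ge2$ of regular colours is undecidable, and the preprint arXiv:2612.50703 gives undecidability results without a bound on the number of colours. We need a version with a gap between a regular colouring and arbitrarily large cliques, and we prove it directly.

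## 2. Definitions and notations

The convolution $\operatorname{conv}(x_1,\dots,x_k)$ is obtained by padding the words $x_i$ on the right with $\Diamond$ to a common length and writing them on parallel tracks. A relation is *automatic* if the convolutions of its tuples form a regular set. A function is automatic if its graph is. Relations that are first-order definable from automatic relations are effectively automatic, and first-order sentences about them are decidable (Khoussainov and Nerode, 1995).

**Definition 2.1.** A family $\{L_e:e\in I\}$ is *automatic* if $I$ is regular and the relation $x\in L_e$ is automatic. In decision problems, the family is given by automata for these two sets.

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the words of $L$ occur. The set of words in a sequence $\sigma$ is denoted by $\operatorname{cnt}(\sigma)$.

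**Definition 2.2** (Jain, Luo and Stephan, 2012). An *automatic learner* has as its memory a word over a finite alphabet $\Gamma$, initially empty. In each cycle, an automatic function maps the memory and the next datum to the new memory and an output. The output is an index or the symbol $?$.

The learner *learns* $L$ from a text if its outputs converge to an index for $L$. It *finitely learns* $L$ if, in addition, it never outputs another index. It *partially learns* $L$ if exactly one index is output infinitely often and this is an index for $L$.

A family is learnt from a class $\mathcal R$ of texts, in any of these senses, if one learner succeeds on all texts in $\mathcal R$ for all its members.

We take update functions to be total, which can be arranged by adding a default value.

**Definition 2.3** (following Hölzl et al., 2017). Let $f$ map words to $\{1,2,\dots\}\cup\{\infty\}$. An *$f$-text* for $L$ is a text for $L$ in which each $x\in L$ occurs exactly $f(x)$ times. If $f$ has the constant value $k$, it is a *$k$-text*, and all such texts are called *balanced*. The cases $k=1$ and $k=\infty$ are *one-one text* and *fat text*.

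We call $f$ *sublinear* if its values are finite and $f(x)/|x|\to0$ as $|x|\to\infty$. It need not be recursive.

The exponential and thick texts of Hölzl et al. are $f$-texts for certain rapidly growing $f$.

**Definition 2.4** (Hölzl et al., 2017). A *verifier* works like an automatic learner, but it reads an index $e$ before the text and outputs *yes* or *no*. It *partially verifies* a family if, for all indices $d,e$ and all texts for $L_d$, it outputs *yes* infinitely often exactly when $L_d=L_e$. It *verifies* the family if its outputs also converge on these inputs. Verification from a class of texts is defined accordingly.

A family satisfies the *tell-tale condition* if every member $L$ has a finite subset $D$ such that no member $L'$ satisfies $D\subseteq L'\subsetneq L$. Families of finite languages always satisfy it. As $D$ can be taken to be a length-lexicographic initial segment of $L$, the condition is first-order, and so it is decidable for automatic families.

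**Theorem 2.5** (Jain, Luo and Stephan, 2012; Hölzl et al., 2017). *For an automatic family, each of the following is equivalent to the tell-tale condition: automatic learnability from fat text, automatic learnability from thick text, and verifiability from balanced text.*

**Remark 2.6.** Our constructions use large alphabets, but they transfer effectively to $\{0,1\}$. Replace every letter of the data and indices by a binary string of one fixed length $d$. A learner or verifier for the original family gives one for the coded family by stretching each memory letter to length $d$. For the converse, group the memory letters $d$ at a time. Sublinear functions on coded words induce sublinear functions on the original words.

## 3. Splicing runs of a learner

Fix an automatic learner or verifier $M$. Let $\mathcal A$ be a deterministic automaton with $Q$ states that accepts exactly the words $\operatorname{conv}(\mu,z,\mu')$ such that $M$ updates the memory $\mu$ to $\mu'$ on datum $z$.

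Fix $p,q\ge1$ and consider data of length $p+q$. The first $p$ letters of a datum form its *left part*, and the next $q$ letters form its *middle part*. A memory word, padded with infinitely many $\Diamond$, is divided at the same positions into a left part, a middle part and a *tail*.

A *step* presents one datum in $r\ge1$ consecutive cycles. Its *trace* lists, for each of these cycles, the states of $\mathcal A$ after $p$ and after $p+q$ letters of the corresponding convolution. In particular, the trace determines $r$. A *run* is a finite sequence of steps, starting from any memory.

**Lemma 3.1.** *Suppose that two runs have the same sequence of traces.*

1. *Take the left parts of all memories and data from the first run, and everything else from the second. The result is a run with the same traces.*
2. *If the initial memories have the same left part, and corresponding data have the same left parts, then the final memories have the same left part.*
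3. *If the initial memories have the same tail, then so do the final memories.*

**Proof.** Let $w,w'$ be the convolutions belonging to corresponding cycles. The automaton is in the same state after $p$ letters of either word. Hence it accepts the word consisting of the first $p$ letters of $w$ and the remaining letters of $w'$, and it passes through the same two recorded states. This word therefore describes a correct cycle of $M$. Up to padding, its third track is the first track of the word obtained in the same way for the next cycle. This proves the first statement.

Under the assumptions of the second statement, the spliced run has the same initial memory and data as the second run. Since $M$ is deterministic, it equals the second run. But its left parts are those of the first run.

For the third statement, splice after position $p+q$ instead. The resulting run has the initial memory and data of the first run, so it equals the first run. But its tails are those of the second run. $\square$

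## 4. Texts with sublinearly many repetitions

In this article, an *automatic graph* $G=(X,\sim)$ consists of a regular set $X$ of nonempty words and a symmetric, irreflexive automatic relation that relates only words of equal length. A *regular colouring* is a partition of $X$ into finitely many regular sets, none of which contains two adjacent vertices.

Let $\star$ be a new letter. For $x\in X$ and binary words $u,v$, write $\langle x,u,v\rangle$ for the concatenation $x\star u\star v$.

**Definition 4.1.** The family $\mathcal L(G)$ consists of the languages

$$
\begin{aligned}
L(x,s,s',w)=\{x\}&\cup\{\langle y,u,v\rangle: y\sim x,\ |u|=|s|,\ |v|=|w|\}\\
&\cup\{\langle x,s,v\rangle: |v|=|w|,\ v\ne w\}\\
&\cup\{\langle x,s',w\rangle\},
\end{aligned}
$$

where $x\in X$ and $s,s',w$ are binary words with $|s|=|s'|$, $s\ne s'$ and $|w|\ge2$. The index of this language is $\operatorname{conv}(\langle x,s,w\rangle,\langle x,s',w\rangle)$.

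Corresponding components of data and indices occupy the same positions, so the family is effectively automatic.

Among the triples with first component $x$, all but one have the second component $s$. The learner has to catch the exception. Until it has identified $x$, it must watch for exceptions at many vertices at once. A regular colouring makes this possible.

**Proposition 4.2.** *The family $\mathcal L(G)$ consists of finite languages and is verifiable from arbitrary text. If $G$ has a regular colouring, then an automatic learner finitely learns $\mathcal L(G)$ from arbitrary text, with a memory no longer than the longest datum seen.*

**Proof.** If one member of the family is contained in another, then they have the same $x$, $|s|$ and $|w|$. They then have the same finite cardinality and are equal. Thus a verifier can store $e$ and answer *yes* until a word outside $L_e$ appears.

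Now suppose that $G$ has a regular colouring. Give each triple the colour of its first component.

**Algorithm.** The learner stores the datum $x\in X$ once it appears. For each colour, it also stores the two lexicographically least and the two lexicographically greatest distinct triples of that colour seen so far. If it holds $x$ and three triples

$$\langle x,u,v_1\rangle,\quad\langle x,u,v_2\rangle,\quad\langle x,u',v_3\rangle\qquad\text{with }v_1\ne v_2\text{ and }u\ne u',$$

then it outputs the index of $L(x,u,u',v_3)$, using the first such choice in a fixed order. Otherwise it outputs $?$.

**Verification.** The memory is a convolution of a fixed number of data, and the update is first-order definable from automatic relations. So the learner is automatic.

On a text for $L(x,s,s',w)$, three triples as displayed must satisfy $u=s$, $u'=s'$ and $v_3=w$. Hence every index that is output is correct. No neighbour of $x$ has the colour of $x$, so all triples of this colour have first component $x$. The exceptional triple is the least or the greatest of them, and there are at least three others. Thus the learner eventually holds $x$ and three suitable triples permanently. $\square$

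Large cliques have the opposite effect. The idea is that the learner cannot keep the usual second component of every vertex close at hand. It therefore notices some exceptions only after a delay, and by then it has lost their third component.

**Theorem 4.3.** *Let $M$ be an automatic learner with memory alphabet $\Gamma$, let $m=\lceil4\log_2(|\Gamma|+1)\rceil$, and let $f$ be sublinear. If $G$ has a clique with $m^2$ vertices, then there are $f$-texts $\sigma T$ and $\sigma'T$ for two different members of $\mathcal L(G)$ such that $M$ has the same memory after $\sigma$ and after $\sigma'$. In particular, $M$ does not partially learn $\mathcal L(G)$ from $f$-text.*

**Proof.** Logarithms are binary, and $H$ denotes Shannon entropy. We use the chain rule, the fact that conditioning does not increase entropy, and the fact that a variable with at most $K$ values has entropy at most $\log K$ (Cover and Thomas, 2006).

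Put $c=\log(|\Gamma|+1)$ and $k=m^2$. Let $x_1,\dots,x_k$ form a clique, and let $\ell$ be their common length. Let $n\ge2$ be a large number, to be fixed below, and put $N=2^n$.

We use Section 3 with $p=\ell+n+2$ and $q=n$. For $u,v\in\{0,1\}^n$, the datum $\langle x_i,u,v\rangle$ then has left part $x_i\star u\star$ and middle part $v$. Let $R$ be the maximum of $f$ on words of length $p+q$. A step with at most $R$ cycles has at most $RQ^{2R}\le2^\lambda$ possible traces, where

$$\lambda=R\log(2Q^2)=o(n).$$

**A random run.** Choose words $s_1,\dots,s_k\in\{0,1\}^n$ and bijections $b_1,\dots,b_k:\{1,\dots,N\}\to\{0,1\}^n$ uniformly and independently. Write $s$ and $b$ for the two tuples.

Starting from the empty memory, run $M$ for $N$ *rounds* of $k$ steps. The $i$-th step of round $j$ presents the word $z=\langle x_i,s_i,b_i(j)\rangle$ exactly $f(z)$ times. Different steps present different words. Divide every round into $m$ *segments* of $m$ consecutive steps.

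Number the steps by $t=1,\dots,kN$. Let $U_t$ and $V_t$ be the second and third components of the datum of step $t$. For a step $t$ in segment $g$, define two further random variables.

- $Z_t$ consists of $s$, the traces of all $kN$ steps, the middle parts of the memory at the ends of all segments, and the words $V_{t'}$ for all steps $t'$ after segment $g$.
- $W_t$ consists of the left part of the memory at the start of $g$, the traces of the steps in $g$, and the words $U_{t'}$ for all steps $t'\ne t$ in $g$.

By Lemma 3.1(2), $W_t$ is a function of $Z_t$.

**Claim 1.** *The average of $H(V_t\mid Z_t)$ over all steps is at least $n-2-\lambda-cn/m$.*

Let $O$ consist of all traces and of the middle parts of the memory at the ends of the $mN$ segments. It has at most $2^{kN\lambda+mNcn}$ values. Since $\log N!\ge N(n-2)$,

$$H(b\mid s,O)\ge kN(n-2)-kN\lambda-mNcn.$$

Let $\mathbf V_g$ be the tuple of the $V_t$ in segment $g$. These tuples together describe $b$. Applying the chain rule from the last segment to the first gives

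$$H(b\mid s,O)=\sum_g H\bigl(\mathbf V_g\mid s,O,(\mathbf V_{g'})_{g'>g}\bigr)\le\sum_t H(V_t\mid Z_t).$$

Division by $kN$ proves the claim.

**Claim 2.** *The average of $H(U_t\mid W_t,V_t)$ over all steps is at least $n-m\lambda-cp/m$.*

It suffices to prove this for the steps of one round. Let $\alpha$ be the left part of the memory at the start of the round, and let $\theta$ be the tuple of its $k$ traces. As $s$ and $b$ are independent,

$$H(s\mid b,\alpha,\theta)\ge kn-cp-k\lambda.\tag{1}$$

For a segment $g$ of the round, let $\alpha_g$ be the left part of the memory at its start, $\theta_g$ its traces, and $\mathbf U_g$ the tuple of its words $U_t$. The $m$ tuples $\mathbf U_g$ together form $s$. By Lemma 3.1(2), $\alpha_g$ is determined by $\alpha$, $\theta$ and the tuples $\mathbf U_{g'}$ of the earlier segments of the round. The chain rule therefore gives

$$H(s\mid b,\alpha,\theta)\le\sum_g H(\mathbf U_g\mid b,\alpha_g,\theta_g).\tag{2}$$

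For every step $t$ in $g$, the word $V_t$ is a function of $b$. Hence

$$H(\mathbf U_g\mid b,\alpha_g,\theta_g)\le(m-1)n+H(U_t\mid b,W_t)\le(m-1)n+H(U_t\mid W_t,V_t).\tag{3}$$

By (1) and (2), the left side of (3) averages at least $mn-cp/m-m\lambda$ over the round. Subtracting $(m-1)n$ proves the claim.

**Choosing the exception.** As $c/m\le1/4$, the two lower bounds add up to at least

$$2n-2-(m+1)\lambda-\frac{\ell+2n+2}{4}=\frac{3n}{2}-o(n).$$

Fix $n$ so large that this exceeds $n+1$. Then some step $t$ satisfies

$$H(V_t\mid Z_t)+H(U_t\mid W_t,V_t)>n+1.$$

Let $t$ be the $i$-th step of its round, and let $g$ be its segment.

After drawing $(s,b)$, draw a fresh word $U'$ from the conditional distribution of $U_t$ given the observed value of $(W_t,V_t)$. Since $Z_t$ determines $W_t$,

$$H(V_t,U'\mid Z_t)=H(V_t\mid Z_t)+H(U_t\mid W_t,V_t)>n+1.$$

So there is a value $\zeta$ of $Z_t$ under which more than $2N$ pairs $(V_t,U')$ have positive probability. The value $\zeta$ fixes $s_i$, and at most $N$ of the pairs have $U'=s_i$. More than $N$ pairs remain. Two of them are therefore of the form $(v,u)$ and $(v',u)$, with $v\ne v'$ and $u\ne s_i$.

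Let $\xi$ be the value of $W_t$ determined by $\zeta$. By the definition of $U'$, the original experiment has four outcomes with the following properties.

- In $\omega$ and $\omega'$, we have $Z_t=\zeta$, and $V_t$ equals $v$ and $v'$, respectively.
- In $\eta$ and $\eta'$, we have $W_t=\xi$ and $U_t=u$, and $V_t$ equals $v$ and $v'$, respectively.

From now on, $s$ denotes the tuple common to $\omega$ and $\omega'$. Step $t$ has the same trace in all four outcomes, and thus the same number $r$ of cycles. The outcomes $\eta$ and $\eta'$ show that

$$f(\langle x_i,u,v\rangle)=f(\langle x_i,u,v'\rangle)=r.\tag{4}$$

Let $\sigma$ be the sequence presented in $\omega$ up to the end of $g$, with the $r$ copies of $\langle x_i,s_i,v\rangle$ replaced by $\langle x_i,u,v\rangle$. Define $\sigma'$ from $\omega'$ and $v'$ in the same way.

**The memories coincide.** In $\eta$ and $\omega$, segment $g$ has the same traces and starts with the same left part of the memory. The left parts of its data differ only in step $t$. By Lemma 3.1(1), splicing these two runs of the segment yields exactly the run of $M$ on the last segment of $\sigma$. Thus the memory after $\sigma$ has the left part reached in $\eta$ at the end of $g$, and the middle part and tail reached there in $\omega$.

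The same argument applies to $\eta$ and $\omega'$. So the memory after $\sigma'$ has that same left part, together with the middle part and tail reached in $\omega'$. The two middle parts are equal because they are recorded in $\zeta$. The two tails are equal by Lemma 3.1(3), because $\omega$ and $\omega'$ start from the empty memory and have the same traces.

**A common continuation.** Let $L=L(x_i,s_i,u,v)$ and $L'=L(x_i,s_i,u,v')$. These languages are different. Since the $x_j$ form a clique, $\operatorname{cnt}(\sigma)\subseteq L$ and $\operatorname{cnt}(\sigma')\subseteq L'$.

The complete runs $\omega$ and $\omega'$ present the same set of words, and they present identical data after $g$. Hence they present the same set $S$ up to the end of $g$. Let $L^\circ$ arise from $L$ by replacing $\langle x_i,u,v\rangle$ with $\langle x_i,s_i,v\rangle$. The corresponding replacement in $L'$ gives the same set $L^\circ$, and so

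$$L\setminus\operatorname{cnt}(\sigma)=L^\circ\setminus S=L'\setminus\operatorname{cnt}(\sigma').$$

Let $T$ be an $f$-text for this set. By the construction and (4), each word $z$ occurring in $\sigma$ or in $\sigma'$ occurs there exactly $f(z)$ times. Therefore $\sigma T$ and $\sigma'T$ are $f$-texts for $L$ and $L'$. The learner produces the same outputs along $T$ in both cases, so it fails on at least one of them. $\square$

The proof uses only that the memory update is automatic. It is therefore independent of the conjecture space.

**Example 4.4.** Let $X=\{0,1\}^+$, and let any two distinct words of equal length be adjacent. Then $\mathcal L(G)$ satisfies the tell-tale condition. By Theorem 4.3, it is not even partially learnable by an automatic learner from one-one text, and hence not from balanced text. This answers the question of Hölzl et al. (2017) negatively for these two types of text.

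## 5. Undecidability of learning

The next lemma provides sets that are all met by boundedly many words of each shape if a given machine halts, and that include arbitrarily many pairwise disjoint sets of one shape if it does not. Machines are deterministic, have one one-way infinite tape, and start on the blank tape.

**Lemma 5.1.** *From a Turing machine $P$ one can compute an alphabet $\Delta$, a letter-to-letter map $\operatorname{fr}:\Delta^*\to\Delta^*$, a regular set $X\subseteq\Delta^+$ and an automatic family $\{D_x:x\in X\}$ with the following properties. Here $\operatorname{fr}(x)$ is called the frame of $x$, and $F_\varphi$ is the set of all words with frame $\varphi$.*

1. *For all $x\in X$, we have $D_x\subsetneq F_{\operatorname{fr}(x)}$ and $D_x\cap X=\{x\}$.*
2. *If $P$ halts after $h$ steps, there are automatic functions $\operatorname{test}_0,\dots,\operatorname{test}_h$ on $\operatorname{fr}(X)$, with $\operatorname{test}_j(\varphi)\in F_\varphi$, such that every $D_x$ contains one of the words $\operatorname{test}_j(\operatorname{fr}(x))$.*
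3. *If $P$ runs for at least $k$ steps, there are $x_1,\dots,x_k\in X$ with a common frame such that $D_{x_1},\dots,D_{x_k}$ are pairwise disjoint.*

**Proof.** Write configurations as words over an alphabet $\Lambda$, with one letter per tape cell and the state attached to the scanned cell. Let $\operatorname{next}(y)$ be the successor configuration of $y$, written with the same length. It is undefined if $y$ is not a configuration, if $y$ is halting, or if the head would leave the cells of $y$. This partial function is automatic. Let $C_0^w$ be the initial configuration of length $w\ge1$, and put $C_{j+1}^w=\operatorname{next}(C_j^w)$ whenever this is defined.

**Construction.** The alphabet $\Delta$ consists of $\Lambda$ and four *flags*: $\mathsf{start}$, $\mathsf{more}$, $\mathsf{idle}$ and $\mathsf{test}$. The map $\operatorname{fr}$ sends each flag to $\mathsf{test}$ and each letter of $\Lambda$ to the blank.

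A *slot* is a flag followed by a nonempty word over $\Lambda$, called its *entry*. A *test* is a nonempty concatenation of slots flagged $\mathsf{test}$. A *scheme* is a nonempty concatenation of slots with the other three flags. A *block* of a scheme consists of a slot flagged $\mathsf{start}$ and the maximal sequence of slots flagged $\mathsf{more}$ directly after it. Let $X$ be the set of schemes that have a block in which all entries are initial configurations.

Let $x\in X$, and let $t$ be a test with the same frame, so that their slots are aligned.

- A block of $x$ *matches* $t$ if, in each of its slots, the entries of $x$ and $t$ are equal.
- A block of $x$ *advances* $t$ if, in each of its slots, the entry of $x$ is the image under $\operatorname{next}$ of the entry of $t$.

Let $D_x$ consist of $x$ itself and all tests $t$ with the same frame such that some block of $x$ matches $t$ and no block of $x$ advances $t$. A finite automaton reading $x$ and $t$ in parallel can evaluate these conditions slot by slot. So the family is effectively automatic.

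**Property 1.** No test belongs to $X$, so $D_x\cap X=\{x\}$. Replacing all flags of $x$ by $\mathsf{idle}$ gives a word with the same frame that is not in $D_x$.

**Property 2.** In each slot whose entry has length $w$, let $\operatorname{test}_j(\varphi)$ have the entry $C_j^w$ if this is defined, and $w$ blanks otherwise. For fixed $j$, this function is automatic.

Given $x\in X$, take the largest $j$ such that in some block of $x$ every entry is of the form $C_j^w$. The value $0$ qualifies and no value above $h$ does, so $j$ exists. This block matches $t=\operatorname{test}_j(\operatorname{fr}(x))$. A word of blanks contains no state and has no successor. Hence a block advancing $t$ would have only entries of the form $C_{j+1}^w$, contrary to the choice of $j$. Thus $t\in D_x$.

**Property 3.** Use $2^k$ slots with entries of length $k$, and label them by the strings of $\{0,1\}^k$ in lexicographic order. The configurations $C_0^k,\dots,C_{k-1}^k$ are all defined.

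The scheme $x_i$ has one block for every $\beta\in\{0,1\}^{i-1}$. This block consists of the slots whose labels begin with $\beta1$. All its entries are $C_a^k$, where $a$ is the number of ones in $\beta$. The remaining slots are idle and contain blanks. The choice $\beta=0^{i-1}$ shows that $x_i\in X$. The $x_i$ are distinct, since they have different numbers of blocks.

Let $i<j$, and let $t\in D_{x_i}$ be a test. Some block of $x_i$, with prefix $\beta1$ and entries $C_a^k$, matches $t$. Inside it lie the slots with prefix $\beta10^{j-i-1}1$. They form a block of $x_j$ with entries $C_{a+1}^k$. This block advances $t$, so $t\notin D_{x_j}$. Hence the sets are pairwise disjoint. $\square$

**Theorem 5.2.** *From a Turing machine $P$ one can compute an automatic family $\mathcal L_P$ of finite languages over $\{0,1\}$ as follows.*

1. *$\mathcal L_P$ is verifiable from arbitrary text and automatically learnable from fat text.*
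2. *If $P$ halts, an automatic learner finitely learns $\mathcal L_P$ from arbitrary text, with a memory no longer than the longest datum seen.*
3. *If $P$ does not halt, then for every sublinear $f$, no automatic learner partially learns $\mathcal L_P$ from $f$-text.*

**Proof.** Take $X$ and the sets $D_x$ from Lemma 5.1, and define

$$x\sim y\iff\operatorname{fr}(x)=\operatorname{fr}(y)\text{ and }D_x\cap D_y=\emptyset.$$

This relation is effectively automatic and symmetric, and it is irreflexive because $x\in D_x$. Let $G=(X,\sim)$, and let $\mathcal L_P$ be $\mathcal L(G)$, coded as in Remark 2.6. The first statement follows from Proposition 4.2 and Theorem 2.5.

If $P$ halts, give $x$ as its colour the least $j$ with $\operatorname{test}_j(\operatorname{fr}(x))\in D_x$. There are finitely many colours, and each colour class is regular. If $x$ and $y$ have the same frame and colour, then $D_x$ and $D_y$ intersect, so $x$ and $y$ are not adjacent. Proposition 4.2 now gives the second statement.

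If $P$ does not halt, then $G$ has cliques of every finite size by Lemma 5.1(3). Theorem 4.3 therefore applies to every automatic learner. $\square$

**Corollary 5.3.** *Let $\mathcal R$ be a class of texts over $\{0,1\}$ that contains all $f$-texts for some sublinear $f$. Then it is undecidable whether a given automatic family is automatically learnable from $\mathcal R$. The same holds for finite and for partial learning. In particular, this applies to arbitrary text, one-one text, balanced text and $k$-text for each finite $k$.*

**Proof.** Finite learning implies learning, and learning implies partial learning. By Theorem 5.2, the family $\mathcal L_P$ is therefore learnable from $\mathcal R$, in any of the three senses, exactly when $P$ halts. $\square$

Consequently, no first-order sentence about membership, the length-lexicographic order and further fixed automatic relations characterises any of these notions. Moreover, learners that do exist can be extremely large.

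**Corollary 5.4.** *For $\mathcal R$ as above, there is no total recursive function $B$ such that every automatic family that has description $d$ and is automatically learnable from $\mathcal R$ has such a learner with at most $B(d)$ memory letters.*

**Proof.** Suppose that $B$ exists, and let $P$ be given. Apply $B$ to the description of $\mathcal L_P$. By Remark 2.6 and Theorem 4.3, one can compute a number $k$ such that a clique of size $k$ in $G$ rules out all learners within this bound. If $P$ runs for at least $k$ steps, such a clique exists. Then $\mathcal L_P$ is not automatically learnable from $\mathcal R$ at all, and so $P$ never halts. Simulating $P$ for $k$ steps would thus decide the halting problem. $\square$

## 6. Undecidability of verification

The families $\mathcal L_P$ are always verifiable, so verification needs a different reduction. Here the sets $D_x$ describe what may be missing from a language.

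**Theorem 6.1.** *From a Turing machine $P$ one can compute an automatic family $\mathcal K_P$ of finite languages over $\{0,1\}$ as follows.*

1. *If $P$ halts, then $\mathcal K_P$ is verifiable from arbitrary text.*
2. *If $P$ does not halt, then $\mathcal K_P$ is not partially verifiable from arbitrary text.*

*Hence verifiability and partial verifiability from arbitrary text are undecidable.*

**Proof.** We use the notation of Lemma 5.1, and Remark 2.6 reduces the alphabet afterwards. For $\varphi,\psi\in\operatorname{fr}(X)$ and $x,y\in X$, let

$$K_{\varphi\star\psi}=F_\varphi\star F_\psi,\qquad K_{x\star y}=\bigl(F_{\operatorname{fr}(x)}\star F_{\operatorname{fr}(y)}\bigr)\setminus(D_x\star D_y).$$

No frame belongs to $X$, so the two kinds of indices are distinct. These languages form an automatic family $\mathcal K_P$. They are finite and, by Lemma 5.1(1), nonempty. Languages belonging to different pairs of frames are disjoint.

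Suppose that $K_d\subseteq K_{x\star y}$. Then $K_d$ belongs to the same pair of frames and omits the word $x\star y$. So $d=x'\star y'$ with $x\in D_{x'}$ and $y\in D_{y'}$, which implies $d=x\star y$. The only proper inclusions in the family are therefore $K_{x\star y}\subsetneq K_{\operatorname{fr}(x)\star\operatorname{fr}(y)}$.

**The halting case.** Let $P$ halt after $h$ steps. The verifier stores the index $e$ and answers *no* forever once a word outside $K_e$ has appeared. Until then it acts as follows.

- If $e=x\star y$ with $x,y\in X$, it answers *yes*.
- If $e=\varphi\star\psi$, it records in $(h+1)^2$ bits which of the words $\operatorname{test}_i(\varphi)\star\operatorname{test}_j(\psi)$ have appeared. It answers *yes* exactly when all of them have.

The functions $\operatorname{test}_j$ are automatic and preserve length, so this verifier is automatic. All the words it waits for lie in $K_{\varphi\star\psi}$. By Lemma 5.1(2), each member of the family properly contained in $K_{\varphi\star\psi}$ omits one of them. Hence the answers converge to the correct value.

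**The non-halting case.** Let $M$ be any verifier, let $Q$ be as in Section 3, and put $k=Q^2+1$. Take $x_1,\dots,x_k$ from Lemma 5.1(3), with common frame $\varphi$ of length $\ell$. Give $M$ the index $e=\varphi\star\varphi$, and put $B_i=D_{x_i}\star D_{x_i}$.

We construct sequences $\sigma,\sigma'$ of words from $K_e$, both initially empty. We maintain that they lead to the same memory and that $\sigma'$ contains no word of any $B_i$.

Suppose that no $B_i$ is contained in $\operatorname{cnt}(\sigma)$. For each $i$, choose $y_i\star z_i\in B_i\setminus\operatorname{cnt}(\sigma)$. Choose $n$ with

$$k^n>Q^{2n}(|\Gamma|+1)^{2\ell+1}.$$

For $a,b\in\{1,\dots,k\}^n$, let $\rho(a,b)$ be the sequence whose $t$-th word is $y_{a_t}\star z_{b_t}$. Since the sets $D_{x_i}$ are disjoint, this word lies in $B_i$ exactly when $a_t=b_t=i$.

Run $M$ on $\rho(a,b)$ from the current memory, with one cycle per step, and apply Section 3 with $p=\ell+1$ and $q=\ell$. Classify the pairs $(a,b)$ by their traces and by the left and middle parts of the final memory. There are fewer than $k^n$ classes. By Lemma 3.1(1), each class is a Cartesian product of a set of tuples $a$ and a set of tuples $b$. By Lemma 3.1(3), all pairs in a class lead to the same memory.

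Consider the real matrix whose entry at $(a,b)$ is $1$ if $a_t\ne b_t$ for all $t$, and $0$ otherwise. It is the $n$-th tensor power of the $k\times k$ matrix with zeros on the diagonal and ones elsewhere. That matrix has eigenvalues $k-1$ and $-1$, so the tensor power has rank $k^n$. If the entries were constant on each class, the tensor power would be a sum of fewer than $k^n$ matrices of rank one, which is impossible.

So some class contains a pair $(a,b)$ with entry $0$ and a pair $(a',b')$ with entry $1$. Append $\rho(a,b)$ to $\sigma$ and $\rho(a',b')$ to $\sigma'$. Both invariants are preserved, and $\sigma$ gains a new word of $\bigcup_iB_i$.

This union is finite, so after finitely many extensions some $B_i$ is contained in $\operatorname{cnt}(\sigma)$. Let $T$ be a text for $K_{x_i\star x_i}=K_e\setminus B_i$. Then $\sigma T$ is a text for $K_e$, whereas $\sigma'T$ is a text for $K_{x_i\star x_i}\ne K_e$. The verifier gives the same answers along $T$ in both cases. Hence it does not partially verify $\mathcal K_P$. $\square$

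## 7. Conclusion

Repetitions in a text affect both which automatic families can be learnt automatically and whether these families can be recognised by an algorithm. Table 1 compares the results of this article with the known decidable cases.

| Task | Type of text | Decision problem | Reference |
|---|---|---|---|
| Automatic learning | Fat, thick | Decidable | Theorem 2.5 |
| Automatic learning | $f$-text with $f$ sublinear | Undecidable | Corollary 5.3 |
| Automatic learning | One-one, balanced | Undecidable | Corollary 5.3 |
| Automatic learning | Arbitrary | Undecidable | Corollary 5.3 |
| Verification | Balanced | Decidable | Theorem 2.5 |
| Verification | Arbitrary | Undecidable | Theorem 6.1 |

Table 1: Decision problems for automatic families

Our lower bound does not apply to exponential text. The reductions show that the undecidable problems in the table are $\Sigma^0_1$-hard, but they do not determine the exact complexity. Finally, the texts in the proof of Theorem 6.1 may repeat a word many times. We do not know whether verifiability is already undecidable for texts in which every word occurs once or twice.
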